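# A Short Perceptron Proof of Any-stepsize Gradient Descent Convergence under Fenchel–Young Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao, Sakaue, and Takezawa [1] bounded the number of steps that gradient descent (GD), with any constant stepsize, needs to make a Fenchel–Young loss $\varepsilon$-small on separable data. Their proof rests on a norm bound obtained by split optimization and on a differential analysis of the inverse loss. We give a proof that needs neither. While the risk exceeds $\ell(r)$, GD obeys the two inequalities of a perceptron with margin $r$. Taking $r$ to be the minimizer that defines the function $\rho$ in their bound yields the theorem, with the constant $4$ improved to $2$. We also correct the range of a supremum in the printed statement to the range its original proof uses, and show by an example that a correction is necessary.

## 1 Introduction

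Given a risk $L$ and a stepsize $\eta>0$, gradient descent generates the sequence

$$
\mathbf w_{t+1}:=\mathbf w_t-\eta\nabla L(\mathbf w_t),\qquad t=0,1,2,\dots \tag{GD}
$$

The textbook analysis takes $\eta$ small enough for every step to decrease $L$. Linear classification of separable data needs no such restriction. Wu et al. [11] proved convergence rates at large stepsizes for the logistic loss and its relatives. Bao et al. [1] then obtained rates for Fenchel–Young losses $\ell(z)=\phi^*(-z)$, with an exponent that can be read off the potential $\phi$.

The argument in [1] compares a lower bound on the alignment of $\mathbf w_t$ with a separator to an upper bound on $\|\mathbf w_t\|$. The lower bound is the one in Novikoff's perceptron proof [8]. For the upper bound, the authors note that Novikoff's expansion of $\|\mathbf w_t\|^2$ leads to $\|\mathbf w_t\|=O(\sqrt t)$, and they turn to the split optimization technique of [11] to do better. We show that the plain expansion suffices for their main theorem.

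**Theorem 1** (Informal version of Theorem 2). *On linearly separable data, start (GD) at the origin with any fixed $\eta>0$. Suppose that the Fenchel–Young loss has separation margin and that*

$$
\frac{\mu\phi'(\mu)-\phi(\mu)}{\mu^2\phi''(\mu)}\le\alpha\quad\text{for all small }\mu>0 .
$$

*Then some iterate among the first $O(\varepsilon^{-\alpha})$ has risk at most $\varepsilon$.*

The formal statement in Section 3 also covers losses without separation margin. The idea is that, until the target risk is reached, the alignment and the *squared* norm are both controlled linearly by the same sum of loss slopes. The Cauchy–Schwarz inequality then bounds that sum. Section 3.1 outlines the argument, and Appendices A and B give it in full without using any external lemma.

### 1.1 Related work

Our template is Novikoff's proof [8], in its classical extension to perceptrons with a margin threshold [4, 6]. Wu et al. [11] applied its alignment inequality to large-stepsize GD through the average slope $G$ defined below, and Tyurin [10] showed that logistic GD tends to a batch perceptron as $\eta\to\infty$.

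The theorem we reprove is due to Bao et al. [1]. We keep two of their ideas: one example with large loss bounds $G$ from below, and a bound on a logarithmic derivative gives a power law. The latter is a standard device in the theory of Orlicz spaces [9].

Two recent papers on logistic regression are closest to our argument, and each contains one ingredient of Lemma 5.

- Musat and Boumal [7, Lemma 3.1] avoid split optimization by keeping the cumulative slopes on both sides of Novikoff's inequality. They bound the remaining cross term by the entropy of the softmax probabilities, which takes two further lemmas specific to that loss.
- Gong and Li [5, Lemma 3.1] bound the cross term by the tangent inequality that we use, at the level $r=\ln\eta$. They obtain their bound on the cumulative slopes from split optimization.

Neither paper treats general Fenchel–Young losses. Our contribution is to combine the two ingredients, so that both the entropy estimates and split optimization drop out, and to choose the level $r$ that recovers the theorem of [1]. For the logistic loss with a stepsize tuned to $\varepsilon$, much faster rates are known [3, 5, 7]. We do not pursue that regime.

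### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The convex conjugate of $\phi$ is $\phi^*(s)=\sup_\mu\{s\mu-\phi(\mu)\}$. Statement numbers in [1] refer to its NeurIPS version.

## 2 Preliminary on Fenchel–Young losses

We work with the binary Fenchel–Young losses of [2], under the hypotheses of [1].

**Assumption 1.** The potential $\phi$ has domain $[0,1]$, is strictly convex, and satisfies $\phi(0)=\phi(1)=0$ and $\phi(\mu)=\phi(1-\mu)$. On $(0,1)$ it is twice continuously differentiable, with $\phi''>0$.

The loss generated by $\phi$ is

$$
\ell(z):=\phi^*(-z)=\sup_{\mu\in[0,1]}\{-\mu z-\phi(\mu)\}.
$$

This is a supremum of affine functions with slopes in $[-1,0]$, one of which is the zero function. Hence $\ell$ is convex, nonincreasing, and nonnegative. It is differentiable because $\phi$ is strictly convex, and its slope $g:=|\ell'|=-\ell'$ is nonincreasing with values in $[0,1]$.

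**Parametrization by the slope.** For $\mu\in(0,1)$, put

$$
z_\mu:=-\phi'(\mu),\qquad h(\mu):=\mu\phi'(\mu)-\phi(\mu).
$$

The concave function $\nu\mapsto-\nu z_\mu-\phi(\nu)$ is stationary, hence maximal, at $\nu=\mu$. So the affine minorant of $\ell$ with slope $-\mu$ touches $\ell$ at $z_\mu$. This gives the first two identities below, and differentiating $h$ gives the third:

$$
\ell(z_\mu)=h(\mu),\qquad g(z_\mu)=\mu,\qquad h'(\mu)=\mu\phi''(\mu). \tag{1}
$$

**Separation margin.** If $\ell$ vanishes somewhere, its smallest zero $m>0$ is called the *separation margin* [2]. For example, $\phi(\mu)=\mu^2-\mu$ generates the modified Huber loss, with $m=1$. The Shannon negentropy generates the logistic loss, which has no separation margin.

## 3 Convergence of GD with any stepsize

**Assumption 2.** The data $(\mathbf x_i,y_i)_{i\in[n]}$ have labels $y_i\in\{\pm1\}$. For some unit vector $\mathbf w_*$ and some $\gamma>0$, the vectors $\mathbf z_i:=y_i\mathbf x_i$ satisfy $\|\mathbf z_i\|\le1$ and $\langle\mathbf w_*,\mathbf z_i\rangle\ge\gamma$.

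The risk and the average slope are

$$
L(\mathbf w):=\frac1n\sum_{i\in[n]}\ell(\langle\mathbf w,\mathbf z_i\rangle),\qquad
G(\mathbf w):=\frac1n\sum_{i\in[n]}g(\langle\mathbf w,\mathbf z_i\rangle).
$$

**Assumption 3.** The loss $\ell$ is generated by a potential satisfying Assumption 1, and $g\le C_g$.

Following [1, 11], for $\lambda>0$ we set

$$
\rho(\lambda):=\min_{z\in\mathbb R}\{\lambda\ell(z)+z^2\}.
$$

The minimum is attained because $\ell$ is continuous and nonnegative.

**Theorem 2** (Main result; cf. [1, Theorem 5]). *Under Assumptions 2 and 3, run (GD) from $\mathbf w_0=\mathbf 0$ with any $\eta>0$. Fix $\bar\varepsilon>0$ and $0<\bar\mu\le g(\ell^{-1}(\bar\varepsilon))$. Let $\alpha\in(0,\infty)$ and $C_\phi$ satisfy*

$$
\alpha\ge\sup_{\mu\in(0,\bar\mu)}\frac{\mu\phi'(\mu)-\phi(\mu)}{\mu^2\phi''(\mu)},
\qquad C_\phi=\frac{\bar\mu}{\bar\varepsilon^{\alpha}}. \tag{2}
$$

*If $\varepsilon\in(0,\bar\varepsilon)$ and*

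$$
T>\frac{n}{C_\phi\gamma^2}\left(\frac{2\sqrt{\rho(\gamma^2\eta T)}}{\eta}+C_g\right)\varepsilon^{-\alpha}, \tag{3}
$$

*then $\min_{t\in[T]}L(\mathbf w_t)\le\varepsilon$.*

The theorem of [1] corresponds to $\bar\mu=g(\ell^{-1}(\bar\varepsilon))$, with $4$ in place of $2$ in (3). There the ratio in (2) is written as $\frac{\phi'(\mu)}{\mu\phi''(\mu)}\bigl[1-\frac{\phi(\mu)}{\mu\phi'(\mu)}\bigr]$, and the constant as $\bar\mu/h(\bar\mu)^\alpha$.

One difference needs attention. The printed statement takes the supremum over $(0,\bar\varepsilon]$, whereas its proof uses the range of slopes $(0,\bar\mu)$, as we do. If $\bar\mu\le\bar\varepsilon$, Theorem 2 implies the printed statement as it stands. If $\bar\mu>\bar\varepsilon$, the printed statement can be false, but Theorem 2 still gives the printed exponent with a corrected constant. Appendix C verifies these claims.

With separation margin, substituting $z=m$ in the definition of $\rho$ gives $\rho\le m^2$, and hence the following.

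**Corollary 3.** *In the setting of Theorem 2, if $\ell$ has separation margin $m$, then $\min_{t\in[T]}L(\mathbf w_t)\le\varepsilon$ whenever*

$$
T>\frac{n}{C_\phi\gamma^2}\left(\frac{2m}{\eta}+C_g\right)\varepsilon^{-\alpha}.
$$

The argument also gives a bound in which $T$ appears on one side only.

**Proposition 4.** *Under Assumptions 2 and 3, run (GD) from $\mathbf w_0=\mathbf 0$ with any $\eta>0$. If $r\ge0$ and $g(r)>0$, then $\min_{t\in[T]}L(\mathbf w_t)\le\ell(r)$ whenever*

$$
T>\frac{n}{\gamma^2g(r)}\left(\frac{2r}{\eta}+C_g\right).
$$

### 3.1 Proof outline

A perceptron with margin $r$ updates only along examples with $\langle\mathbf w,\mathbf z_i\rangle\le r$. GD uses all examples, but convexity of $\ell$ gives the same condition on average:

$$
\langle\mathbf w,-\nabla L(\mathbf w)\rangle\le r\,G(\mathbf w)\qquad\text{whenever }L(\mathbf w)\ge\ell(r).
$$

Write $S=\sum_{t=0}^TG(\mathbf w_t)$. While the risk stays above $\ell(r)$, Novikoff's two estimates therefore read

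$$
(\gamma\eta S)^2\le\|\mathbf w_{T+1}\|^2\le\eta(2r+\eta C_g)\,S,
$$

which bounds $S$ (Lemma 5).

Next, condition (2) says that $\mu^{-1/\alpha}h(\mu)$ is nondecreasing. By (1), a loss above $\varepsilon$ then forces a slope of at least $C_\phi\varepsilon^\alpha$ (Lemma 6). Each step with risk above $\varepsilon$ thus adds at least $C_\phi\varepsilon^\alpha/n$ to $S$.

Finally, we take $r$ to be the minimizer defining $\rho(\gamma^2\eta T)$. Then $r\le\sqrt{\rho(\gamma^2\eta T)}$, and the first-order condition at $r$, together with (3), gives $\ell(r)\le\varepsilon$. The two bounds on $S$ are incompatible unless the risk has reached $\varepsilon$.

## 4 Examples of loss functions

Each potential in Table 1 satisfies $\phi''(\mu)=\Theta(\mu^{p-2})$ as $\mu\downarrow0$, for some $p>0$. This fact alone determines the rate given by Proposition 4, with no estimate of $\rho$. The calculation is in Appendix D.

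**Table 1.** Steps sufficient to reach risk $\varepsilon$, for fixed $n$, $\gamma$, and $\eta$.

| Potential | $p$ | Rate listed in [1] | Rate from Proposition 4 |
|---|---|---|---|
| Shannon | $1$ | $\varepsilon^{-1}$, up to logarithms | $\varepsilon^{-1}\ln(1/\varepsilon)$ |
| Semi-circle | $1/2$ | $\varepsilon^{-4}$ | $\varepsilon^{-3}$ |
| Tsallis or Rényi, $0<q<1$ | $q$ | $\varepsilon^{-2/q}$ | $\varepsilon^{1-2/q}$ |
| Tsallis or Rényi, $1<q<2$ | $q$ | $\varepsilon^{-1/q}$ | $\varepsilon^{-1/q}$ |
| Tsallis, $q\ge2$ | $2$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| Rényi, $q=2$ | $3$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-1/3}$ |

The second and third rows improve because the rates listed in [1] pass through loose upper bounds on $\rho$.

## 5 Discussion and open problems

**Comparison with Bao et al. [1].** The original proof draws on seven lemmas. Three of them (Lemmas 7, 10, and 19) establish the norm bound. They build a two-part comparator, prove a regret inequality against it, tune it using $\ell(\sqrt{\rho(\lambda)})\le\rho(\lambda)/\lambda$, and extract a bound on $\|\mathbf w_t\|$. Here one tangent inequality, inserted into the expansion of $\|\mathbf w_t\|^2$, replaces that chain.

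Their order evaluation (Lemmas 12 and 13) differentiates $g\circ\ell^{-1}$ using the inverse function theorem, Danskin's theorem, and Crouzeix's identity. Here only the explicit function $h$ is differentiated.

**Behavior after the target is reached.** With separation margin, Lemma 5 applies with $r=m$ for every $T$. The right-hand side in Corollary 3 therefore bounds the *total* number of indices $t\ge0$ with $L(\mathbf w_t)>\varepsilon$. In particular, $L(\mathbf w_t)\to0$. The argument does not locate the last such index, so it gives no last-iterate rate.

**Tightness.** We prove upper bounds only. The argument does not decide whether the exponents in Table 1 are optimal for a fixed large stepsize.

## A Technical lemmas

**Lemma 5** (Perceptron bound). *Under Assumptions 2 and 3, run (GD) from $\mathbf w_0=\mathbf 0$. If $r\ge0$ and $L(\mathbf w_t)\ge\ell(r)$ for all $t\in[T]$, then $S:=\sum_{t=0}^TG(\mathbf w_t)$ satisfies*

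$$
\gamma^2\eta S\le 2r+\eta C_g .
$$

*Proof.* Write $G_t=G(\mathbf w_t)$ and $\mathbf v_t=-\nabla L(\mathbf w_t)=\frac1n\sum_ig(\langle\mathbf w_t,\mathbf z_i\rangle)\mathbf z_i$. The assumptions give

$$
\langle\mathbf v_t,\mathbf w_*\rangle\ge\gamma G_t,\qquad\|\mathbf v_t\|^2\le G_t^2\le C_gG_t .
$$

By convexity, $g(z)(z-r)\le\ell(r)-\ell(z)$. Averaging over $z=\langle\mathbf w_t,\mathbf z_i\rangle$ gives $\langle\mathbf w_t,\mathbf v_t\rangle\le rG_t$ for $t\in[T]$. This also holds for $t=0$, since $\mathbf w_0=\mathbf 0$ and $r\ge0$. As $\mathbf w_{t+1}=\mathbf w_t+\eta\mathbf v_t$, we obtain

$$
(\gamma\eta S)^2\le\langle\mathbf w_{T+1},\mathbf w_*\rangle^2\le\|\mathbf w_{T+1}\|^2
=\sum_{t=0}^T\bigl(2\eta\langle\mathbf w_t,\mathbf v_t\rangle+\eta^2\|\mathbf v_t\|^2\bigr)\le\eta(2r+\eta C_g)S .
$$

Divide by $\eta S$; the case $S=0$ is trivial. ∎

**Lemma 6** (Large loss forces large slope). *In the setting of Theorem 2, $\ell(z)>\varepsilon$ implies $g(z)\ge C_\phi\varepsilon^\alpha$.*

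*Proof.* By (1) and (2), $h(\nu)\le\alpha\nu h'(\nu)$ on $(0,\bar\mu)$, so $\nu^{-1/\alpha}h(\nu)$ is nondecreasing there. Also $h(\nu)=\ell(z_\nu)\le\bar\varepsilon$ on this interval, because $g(z_\nu)=\nu<g(\ell^{-1}(\bar\varepsilon))$ forces $z_\nu>\ell^{-1}(\bar\varepsilon)$.

Put $\mu=C_\phi\varepsilon^\alpha=\bar\mu(\varepsilon/\bar\varepsilon)^\alpha<\bar\mu$. Letting $\nu\uparrow\bar\mu$ in $h(\mu)\le(\mu/\nu)^{1/\alpha}h(\nu)$ gives

$$
\ell(z_\mu)=h(\mu)\le(\mu/\bar\mu)^{1/\alpha}\,\bar\varepsilon=\varepsilon .
$$

Thus $\ell(z)>\varepsilon$ implies $z<z_\mu$, and so $g(z)\ge g(z_\mu)=\mu$. ∎

## B Proof of Theorem 2

*Proof of Theorem 2.* Put $\mu=C_\phi\varepsilon^\alpha$ and $\lambda=\gamma^2\eta T$, and let $r$ minimize $\lambda\ell(z)+z^2$. Then $r^2\le\rho(\lambda)$, and stationarity gives $2r=\lambda g(r)\ge0$. Hypothesis (3) therefore implies

$$
\frac{\lambda\mu}{n}>2r+\eta C_g . \tag{4}
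$$

In particular $g(r)=2r/\lambda<\mu$, so $\ell(r)\le\varepsilon$ by Lemma 6.

Suppose that $L(\mathbf w_t)>\varepsilon$ for all $t\in[T]$. At each such $t$ some example has loss above $\varepsilon$, so $G(\mathbf w_t)\ge\mu/n$ by Lemma 6. Since $L(\mathbf w_t)>\ell(r)$, Lemma 5 applies and gives

$$
\frac{\lambda\mu}{n}\le\gamma^2\eta S\le2r+\eta C_g,
$$

contradicting (4). ∎

*Proof of Proposition 4.* Suppose that $L(\mathbf w_t)>\ell(r)$ for all $t\in[T]$. At each such $t$ some example has $\langle\mathbf w_t,\mathbf z_i\rangle<r$, so $G(\mathbf w_t)\ge g(r)/n$. Lemma 5 gives $\gamma^2\eta Tg(r)/n\le2r+\eta C_g$, contrary to the hypothesis. ∎

## C Relation to the printed statement

This appendix is not used in the proof of Theorem 2. Throughout, $\bar z=\ell^{-1}(\bar\varepsilon)$ and $\bar\mu=g(\bar z)$, as in [1]. The truncation $\min\{\cdot,1\}$ used there has no effect, since $g\le1$.

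**The constant.** By (1) and monotonicity, $h(\nu)\le\bar\varepsilon$ for $\nu<\bar\mu$ and $h(\nu)\ge\bar\varepsilon$ for $\nu>\bar\mu$. If $\bar\mu<1$, continuity gives $h(\bar\mu)=\bar\varepsilon$. So our $C_\phi$ equals the printed constant $\bar\mu/h(\bar\mu)^\alpha$.

If $\bar\mu=1$, the printed formula involves $\phi'(1)$, which the assumptions do not define, and our $C_\phi$ is the constant in [1, Lemma 13]. One could instead read $h(1)$ as $\varepsilon':=\lim_{\nu\uparrow1}h(\nu)\le\bar\varepsilon$. As $\nu\uparrow1$, the points $z_\nu>\bar z$ decrease to a point with loss $\varepsilon'$ and slope $1$. Theorem 2 with $\varepsilon'$ in place of $\bar\varepsilon$ then gives that constant for all $\varepsilon<\varepsilon'$. Any remaining tolerance is met at $t=0$, since $L(\mathbf w_0)=h(1/2)\le\varepsilon'$.

**The exponent.** Let $\alpha_{\mathrm{pr}}$ be the printed exponent, namely the supremum of the ratio in (2) over $(0,\bar\varepsilon]$. The proof of [1, Lemma 13] uses the symbol $\bar\varepsilon$ both for a loss level and for the slope at that level, which accounts for this range.

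If $\bar\mu\le\bar\varepsilon$, then $\alpha_{\mathrm{pr}}$ satisfies (2), and the printed statement follows from Theorem 2. If $\bar\mu>\bar\varepsilon$, apply Theorem 2 with $\bar\varepsilon$ in place of $\bar\mu$. This gives the exponent $\alpha_{\mathrm{pr}}$ for all $\varepsilon\in(0,\bar\varepsilon)$, with $C_\phi=\bar\varepsilon^{\,1-\alpha_{\mathrm{pr}}}$. In this second case, the printed range and the printed constant cannot in general both be kept.

**Proposition 7.** *There is an instance satisfying Assumptions 2 and 3, with $0<\varepsilon<\bar\varepsilon<1$, $\alpha_{\mathrm{pr}}\in(0,\infty)$, and $C_\phi=\bar\mu/h(\bar\mu)^{\alpha_{\mathrm{pr}}}$, in which*

$$
T>\frac{n}{C_\phi\gamma^2}\left(\frac{4\sqrt{\rho(\gamma^2\eta T)}}{\eta}+C_g\right)\varepsilon^{-\alpha_{\mathrm{pr}}}
\qquad\text{but}\qquad\min_{t\in[T]}L(\mathbf w_t)>\varepsilon .
$$

*Proof.* Take the single example $x_1=y_1=1$ in dimension one, with $\gamma=\eta=C_g=1$. Let $k=10^6$, $q=k+1$, and

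$$
\phi(\mu)=\frac{\mu^q+(1-\mu)^q-1}{k}.
$$

Set $\bar\varepsilon=\ell(0)=(1-2^{-k})/k<1/k$, so that $\bar\mu=1/2$. Set $\varepsilon=\bar\varepsilon/10$ and $T=1400$.

We first check the condition on $T$. We have $\phi''(\mu)=q[\mu^{k-1}+(1-\mu)^{k-1}]\le q$, so $h(\mu)\le q\mu^2/2$ by (1). On $(0,1/k]$ we also have $\phi''\ge q(1-1/k)^{k-1}\ge q/e$. Hence $0<\alpha_{\mathrm{pr}}\le e/2<2$, and

$$
C_\phi\varepsilon^{\alpha_{\mathrm{pr}}}=\tfrac12\,10^{-\alpha_{\mathrm{pr}}}>\tfrac1{200}.
$$

Convexity gives $\phi(\mu)\ge\phi'(0)\mu=-q\mu/k$. So $\ell(q/k)=0$ and $\sqrt\rho\le q/k<3/2$. The required threshold is therefore below $200\cdot(6+1)=T$.

We now bound the loss from below. The iterates satisfy $w_{t+1}=w_t+g(w_t)$ and $w_1=1/2$. By convexity, $g(1/2)\le2[\ell(0)-\ell(1/2)]<2/k$. Thus $1/2\le w_t\le1/2+2T/k<0.51$ for all $t\in[T]$. Taking $\mu=1/k$ in the supremum defining $\ell$ gives

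$$
k\,\ell(w_t)\ge1-w_t-(1-1/k)^q-k^{-q}>1-0.51-0.37-0.01>0.1>k\varepsilon .
$$

So $L(w_t)>\varepsilon$ for all $t\in[T]$. ∎

## D Calculation for the examples

Suppose that $\phi$ is continuous at $0$ and that $\phi''(\mu)=\Theta(\mu^{p-2})$ as $\mu\downarrow0$, with $p>0$. Symmetry gives $\phi'(1/2)=0$. For $\mu\le1/2$ we thus have $0\le h(\mu)\le-\phi(\mu)$, which tends to $0$ as $\mu\downarrow0$. By (1),

$$
h(\mu)=\int_0^\mu\nu\phi''(\nu)\,d\nu=\Theta(\mu^p),\qquad z_\mu=\int_\mu^{1/2}\phi''(\nu)\,d\nu\ge0 .
$$

For small $\varepsilon$, choose $\mu=\Theta(\varepsilon^{1/p})$ with $h(\mu)=\varepsilon$, and apply Proposition 4 with $r=z_\mu$. The sufficient number of steps is

$$
O\!\left(\frac{1+z_\mu}{\mu}\right)=
\begin{cases}
O(\varepsilon^{-1/p})&\text{if }p>1,\\
O(\varepsilon^{-1}\ln(1/\varepsilon))&\text{if }p=1,\\
O(\varepsilon^{1-2/p})&\text{if }p<1.
\end{cases}
$$

It remains to find $p$ for each potential. Write $P(\mu)=\mu^q+(1-\mu)^q$.

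**Shannon entropy.** For $\phi(\mu)=\mu\ln\mu+(1-\mu)\ln(1-\mu)$, we have $\phi''(\mu)=1/[\mu(1-\mu)]$, so $p=1$.

**Semi-circle entropy.** For $\phi(\mu)=-2\sqrt{\mu(1-\mu)}$, we have $\phi''(\mu)=\frac12[\mu(1-\mu)]^{-3/2}$, so $p=1/2$.

**Tsallis entropy.** For $\phi=(P-1)/(q-1)$ with $q>0$ and $q\ne1$, we have $\phi''(\mu)=q[\mu^{q-2}+(1-\mu)^{q-2}]$, so $p=\min\{q,2\}$.

**Rényi entropy.** For $\phi=(\ln P)/(q-1)$ with $q\in(0,2]\setminus\{1\}$,

$$
\phi''(\mu)=\frac{q[\mu^{q-2}+(1-\mu)^{q-2}]}{P(\mu)}-\frac{q^2[\mu^{q-1}-(1-\mu)^{q-1}]^2}{(q-1)P(\mu)^2}.
$$

Here $P(\mu)\to1$ as $\mu\downarrow0$. If $q<2$, the second term is $O(1+\mu^{2q-2})=o(\mu^{q-2})$, so $p=q$. If $q=2$, the expression equals $8\mu(1-\mu)/P(\mu)^2$, so $p=3$.
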